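# A Direct Proof that Membership Problems for the Completely Positive Cone are NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson and Gijben showed that the weak and strong membership problems for the completely positive cone are $\mathcal{NP}$-hard. Their proof rests on the Yudin–Nemirovski theorem, and hence on the ellipsoid method. We give a short elementary proof whose only external ingredient is the $\mathcal{NP}$-completeness of graph 3-colouring. For a graph with $n$ vertices we write down one integer matrix of order $4n+1$. The unit ball around this matrix lies inside the cone if the graph is 3-colourable, and misses the cone otherwise. Both problems are therefore $\mathcal{NP}$-hard even under many-one reductions, and even for integer matrices with polynomially bounded entries.

## 1 Introduction

Many hard optimisation problems become linear problems over the copositive cone or its dual. De Klerk and Pasechnik (2002) [3] showed this for the stability number, Gvozdenović and Laurent (2008) [8] for the chromatic number, and Burer (2009) [1] for a broad class of mixed binary quadratic programs. The difficulty of such a problem then lies in the cone, so it is natural to ask how hard it is to recognise the cone's members.

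A symmetric matrix $M$ is *copositive* if $y^{\mathsf T}My\ge 0$ whenever $y\ge 0$. A matrix is *completely positive* if it is a finite sum of matrices $yy^{\mathsf T}$ with $y\ge 0$. These matrices form convex cones, written $\mathcal C$ and $\mathcal C^*$ respectively.

Murty and Kabadi (1987) [10] proved that testing copositivity is co-$\mathcal{NP}$-complete. Dickinson and Gijben (2014) [4] proved that membership of $\mathcal C^*$ is $\mathcal{NP}$-hard, both in the strong (exact) sense and in the weak (approximate) sense. They express the stability number as a linear optimisation problem over a truncation of $\mathcal C^*$. They then apply the theorem of Yudin and Nemirovski (1976) [12], which uses the ellipsoid method to optimise approximately with a weak membership oracle. This requires inner and outer balls for the truncation, and estimates that carry the errors from one oracle problem to the next. Friedland and Lim (2016) [5] gave another route, by reducing weak membership of a general proper cone and of its dual to each other. Their argument also uses the Yudin–Nemirovski theorem, and both approaches give Turing reductions.

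In this paper we prove the main result of [4], Theorem 5.5 there, with no optimisation algorithm and no intermediate oracle problem. From a graph we build two explicit matrices $X$ and $M$ with $\langle M,X\rangle=-3$. If the graph is 3-colourable then $X$ is completely positive. If it is not, then $M$ is copositive and so separates $X$ from $\mathcal C^*$. Scaling $X$ and adding a fixed diagonally dominant matrix then handles weak membership. The result is a many-one reduction with polynomially bounded integer entries. We know of no earlier many-one reduction proving weak membership of $\mathcal C^*$ to be $\mathcal{NP}$-hard.

Several ingredients are familiar. Encoding a combinatorial problem in a quadratic form by penalty terms is the method of [10], and variables indexed by vertex–colour pairs are standard, see for example [8]. The design of $X$ is guided by a fact exploited in [1]: linear equations and complementarity conditions can be imposed on every vector in a completely positive decomposition through conditions on the sum. We also use the diagonal dominance criterion of Kaykobad (1987) [9], which serves in [4] to place a ball inside $\mathcal C^*$, and we include its one-line proof. For the related sets generated by $yy^{\mathsf T}$ with $y$ binary, many-one reductions to exact membership were given by Pitowsky (1991) [11] for the convex hull and by Caprara et al. (2026) [2] for the conic hull. We do not use those results.

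Sections 2 and 3 contain the notation and definitions. In Section 4 we construct $M$, and in passing recover the result of [4] on weak membership of $\mathcal C$. In Section 5 we construct $X$ and prove the main theorem.

## 2 Notation

We write $\mathcal S^N$ for the real symmetric matrices of order $N$. The symbols $I$, $E$, $e$ and $e_i$ stand for the identity matrix, the all-ones matrix, the all-ones vector and the $i$th unit vector, with sizes given by the context. Inequalities between vectors are entrywise, and $(t,x,s)$ is the column vector obtained by stacking $t$, $x$ and $s$.

We put $\langle M,X\rangle=\sum_{i,j}M_{ij}X_{ij}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Since $\langle M,yy^{\mathsf T}\rangle=y^{\mathsf T}My$, the definitions give

$$\langle M,X\rangle\ge 0\qquad\text{for all } M\in\mathcal C,\ X\in\mathcal C^*. \tag{1}$$

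## 3 Membership Problems for Convex Sets

We use the terminology of Grötschel, Lovász and Schrijver (1988) [7], as in [4]. Let $K\subseteq\mathcal S^N$.

**Definition 3.1.** For $Y\in\mathcal S^N$ and $\delta>0$, let $\mathrm S(Y,\delta)=\{U\in\mathcal S^N\mid \|U-Y\|\le\delta\}$, and put

$$\mathrm S(K,\delta)=\{Y\mid \mathrm S(Y,\delta)\cap K\ne\emptyset\},\qquad \mathrm S(K,-\delta)=\{Y\mid \mathrm S(Y,\delta)\subseteq K\}.$$

**Definition 3.2.** The *strong membership problem* (MEM) asks whether a given rational $Y\in\mathcal S^N$ lies in $K$. The *weak membership problem* (WMEM) takes a rational $Y\in\mathcal S^N$ and a rational $\delta>0$, and asks for a true assertion from the following two:

1. $Y\in\mathrm S(K,\delta)$;
2. $Y\notin\mathrm S(K,-\delta)$.

For $K=\mathcal C$ and $K=\mathcal C^*$ the order $N$ is part of the input.

If the ball $\mathrm S(Y,\delta)$ lies inside $K$, then only the first assertion is true, and $Y\in K$. If the ball misses $K$, then only the second is true, and $Y\notin K$. Consequently, a polynomial time map that sends the yes-instances of a problem to balls inside $K$, and the no-instances to balls missing $K$, is a many-one reduction to both WMEM and MEM.

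A *3-colouring* of a simple graph gives each vertex a colour from $\{1,2,3\}$ so that adjacent vertices have different colours. The only result that we use without proof is the following, for which see Garey, Johnson and Stockmeyer (1976) [6].

**Theorem 3.3.** *Deciding whether a graph has a 3-colouring is $\mathcal{NP}$-complete.*

## 4 The Copositive Cone

From now on $G$ is a simple graph with $n\ge1$ vertices, and $N=4n+1$. We index the coordinates of $x\in\mathbb R^{3n}$ by pairs $(v,c)$, where $v$ is a vertex and $c$ is a colour. We define two zero-one matrices.

- The $n\times 3n$ matrix $P$ sums over the colours: $(Px)_v=x_{v,1}+x_{v,2}+x_{v,3}$.
- The matrix $B\in\mathcal S^{3n}$ records conflicts: its entry in position $((u,c),(v,c'))$ is one exactly when $u$ and $v$ are adjacent and $c=c'$.

The *incidence vector* $a\in\{0,1\}^{3n}$ of a 3-colouring has $a_{v,c}=1$ exactly when $v$ has colour $c$. It satisfies

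$$Pa=e,\qquad a^{\mathsf T}Ba=0. \tag{2}$$

Let $M\in\mathcal S^N$ be the integer matrix of the quadratic form

$$y^{\mathsf T}My=16\,\|Px-te-s\|^2+16\,x^{\mathsf T}Bx-t^2,\qquad y=(t,x,s)\in\mathbb R\times\mathbb R^{3n}\times\mathbb R^n. \tag{3}$$

**Lemma 4.1.** *If $G$ is not 3-colourable, then $M\in\mathcal C$.*

*Proof.* Suppose that $y=(t,x,s)\ge0$ and $y^{\mathsf T}My<0$. The first two terms of (3) are nonnegative, so $t>0$, and we may scale $y$ so that $t=4$. Then

$$\|Px-4e-s\|^2+x^{\mathsf T}Bx<1.$$

For each vertex $v$ this gives $(Px)_v>3+s_v\ge3$, so we can choose a colour $c(v)$ with $x_{v,c(v)}>1$. If two adjacent vertices received the same colour, we would have $x^{\mathsf T}Bx>1$. Hence $c$ is a 3-colouring. □

This lemma is all that Section 5 needs. It also gives a quick proof of the hardness result for $\mathcal C$ in [4].

**Theorem 4.2.** *The weak and strong membership problems for $\mathcal C$ are co-$\mathcal{NP}$-hard under many-one reductions, and hence $\mathcal{NP}$-hard under Turing reductions.*

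*Proof.* Consider any member $U=NM+I+Z$ of the ball $\mathrm S(NM+I,1)$, so that $\|Z\|\le1$. If $G$ is not 3-colourable then $U\in\mathcal C$, because $M\in\mathcal C$ and $I+Z$ is positive semidefinite. If $G$ has a 3-colouring with incidence vector $a$, take $y=(1,a,0)$. By (2) and (3),

$$y^{\mathsf T}Uy\le -N+2\|y\|^2=-N+2(n+1)<0,$$

so $U\notin\mathcal C$. As $NM+I$ is computable in polynomial time, the result follows from Theorem 3.3. □

## 5 The Completely Positive Cone

We begin with the criterion of Kaykobad (1987) [9].

**Lemma 5.1.** *Let $D$ be a symmetric matrix with nonnegative entries such that $D_{ii}\ge\sum_{j\ne i}D_{ij}$ for all $i$. Then $D\in\mathcal C^*$.*

*Proof.* We have $D=\sum_{i<j}D_{ij}(e_i+e_j)(e_i+e_j)^{\mathsf T}+\sum_i\big(D_{ii}-\sum_{j\ne i}D_{ij}\big)e_ie_i^{\mathsf T}$. □

Now define the integer matrix $X\in\mathcal S^N$ by

$$X=TWT^{\mathsf T},\qquad\text{where}\qquad W=\begin{pmatrix}3&e^{\mathsf T}\\ e&E-B+3nI\end{pmatrix}\in\mathcal S^{3n+1},\qquad T=\begin{pmatrix}1&0\\0&I\\-e&P\end{pmatrix}.$$

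Thus $T$ maps $(t,x)$ to $(t,\,x,\,Px-te)$.

The idea is that $X$ has room for any 3-colouring, although it is written down without knowing one. Summing over the three cyclic shifts of a colouring always produces the first row of $W$. The remaining entries of the sum depend on the colouring, but the discrepancy is diagonally dominant.

**Lemma 5.2.** *If $G$ is 3-colourable, then $X\in\mathcal C^*$.*

*Proof.* Let $a_1,a_2,a_3$ be the incidence vectors of a 3-colouring and of the two colourings obtained from it by permuting the colours cyclically. Then $a_1+a_2+a_3=e$, and so

$$W=\sum_{k=1}^3\begin{pmatrix}1\\a_k\end{pmatrix}\begin{pmatrix}1\\a_k\end{pmatrix}^{\mathsf T}+\begin{pmatrix}0&0\\0&D\end{pmatrix},\qquad D=3nI+\Big(E-B-\sum_{k=1}^3a_ka_k^{\mathsf T}\Big).$$

The vectors $a_k$ have disjoint supports and satisfy $a_k^{\mathsf T}Ba_k=0$. Hence the four zero-one matrices $B$, $a_1a_1^{\mathsf T}$, $a_2a_2^{\mathsf T}$, $a_3a_3^{\mathsf T}$ have disjoint supports, and $D$ is $3nI$ plus a symmetric zero-one matrix of order $3n$. By Lemma 5.1 we can write $D=\sum_j d_jd_j^{\mathsf T}$ with all $d_j\ge0$.

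It follows that $X=TWT^{\mathsf T}$ is the sum of the matrices $yy^{\mathsf T}$, where $y$ runs over the vectors

$$T(1,a_k)=(1,a_k,0)\qquad\text{and}\qquad T(0,d_j)=(0,d_j,Pd_j).$$

All of these are nonnegative. □

**Lemma 5.3.** *For every graph $G$ we have*

1. $\langle M,X\rangle=-3$, *and*
2. $\sum_{i,j}|M_{ij}|<25N^2$.

*Proof.*

1. At $y=T(t,x)$ the first term of (3) vanishes, leaving $16x^{\mathsf T}Bx-t^2$. So $T^{\mathsf T}MT$ is block diagonal with blocks $-1$ and $16B$. As $B$ is a zero-one matrix with zero diagonal,
$$\langle M,X\rangle=\langle T^{\mathsf T}MT,W\rangle=-3+16\,\langle B,\,E-B+3nI\rangle=-3.$$

2. Each of the $n$ coordinates of $Px-te-s$ involves five variables, with coefficients $\pm1$, and $B$ contains at most $3n(n-1)$ ones. Therefore
$$\sum_{i,j}|M_{ij}|\le16\cdot25n+16\cdot3n(n-1)+1\le400n^2+1<25N^2.\qquad\square$$

By (1) and Lemmas 4.1, 5.2 and 5.3, the matrix $X$ is completely positive if and only if $G$ is 3-colourable. This already settles strong membership. For weak membership we replace $X$ by a ball.

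**Lemma 5.4.** *Let $Y=25N^3X+E+2NI$.*

1. *If $G$ is 3-colourable, then $\mathrm S(Y,1)\subseteq\mathcal C^*$.*
2. *If $G$ is not 3-colourable, then $\mathrm S(Y,1)\cap\mathcal C^*=\emptyset$.*

*Proof.* Let $U\in\mathrm S(Y,1)$ and write $U=25N^3X+F$. Each entry of $F$ is within one of the corresponding entry of $E+2NI$. So the off-diagonal entries of $F$ lie in $[0,2]$, and its diagonal entries lie in $[2N,2N+2]$.

1. We have $F\in\mathcal C^*$ by Lemma 5.1 and $X\in\mathcal C^*$ by Lemma 5.2. Hence $U\in\mathcal C^*$.

2. All entries of $F$ lie in $[0,3N]$, so Lemma 5.3 gives
$$\langle M,U\rangle=-75N^3+\langle M,F\rangle<-75N^3+25N^2\cdot3N=0.$$
Since $M\in\mathcal C$ by Lemma 4.1, it follows from (1) that $U\notin\mathcal C^*$. □

This brings us to the main theorem.

**Theorem 5.5.** *Weak membership and strong membership of the completely positive cone are $\mathcal{NP}$-hard. This holds under polynomial time many-one reductions, even for integer matrices of order $N$ with entries of size $O(N^4)$, and with $\delta=1$ in the weak problem.*

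*Proof.* The integer matrix $Y$ is computable from $G$ in polynomial time. By Lemma 5.4 and the observation after Definition 3.2, the map $G\mapsto(Y,1)$ reduces 3-colourability to WMEM for $\mathcal C^*$, and $G\mapsto Y$ reduces it to MEM. Theorem 3.3 now gives the hardness.

Each row of $T$ has at most four nonzero entries, all equal to $\pm1$, and the entries of $W$ lie in $[0,N]$. Hence $|X_{ij}|\le16N$ and $|Y_{ij}|\le401N^4$. □

Since $\mathcal C^*$ is a cone, we may divide both $Y$ and $\delta$ by $401N^5$. Weak membership therefore remains $\mathcal{NP}$-hard for matrices of norm at most one, with the inverse polynomial tolerance $\delta=1/(401N^5)$. Dickinson and Gijben [4] also ask whether strong membership of $\mathcal C^*$ lies in $\mathcal{NP}$. Our argument concerns hardness only and does not answer that question.
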